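# A Short Proof of the Linear Convergence of Walk Proximal Gradient

Claude

*Autonomous unpublished manuscript*

***Abstract*—Walk proximal gradient (WPG) solves a consensus problem by passing a token among $n$ agents. The main theorem of Mao, Gu, and Yin bounds the squared error of the token when the agents are activated cyclically, every local function is $L$-smooth and $\mu$-strongly convex, and the step size satisfies $0<\alpha\le 2/L$. We prove this bound, under the same assumptions, with one inequality and one induction. The proof is self-contained and uses no Lyapunov function, cocoercivity theorem, contraction lemma, or sequence of epoch maxima. Its idea is to test the stored gradient steps against the current error of the token instead of estimating their norms. The bound gives linear convergence for $\alpha<2/L$. At $\alpha=2/L$ it gives no decay, and a separate argument from the same inequality shows that the convergence is still linear if $n\ge2$.**

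***Index Terms*—Consensus optimization, decentralized computation, incremental method, linear convergence, parallelogram identity.**

## I. Introduction

Let $n$ agents occupy the vertices of a connected graph, and let agent $j$ hold a private function $f_j:\mathbb R^p\to\mathbb R$. Their common task is

$$\underset{x\in\mathbb R^p}{\text{minimize}}\ \ \frac1n\sum_{j=1}^n f_j(x).\tag{1}$$

### A. Motivation and Background

The WPG method of Mao, Gu, and Yin [1] solves (1) with one gradient evaluation per iteration. Each agent stores its most recent gradient step, and a traveling token carries the mean of the stored vectors. The energy estimates in [1] rest on a convergence bound for this token [1, Th. 1].

The original proof uses a Lyapunov function with rotating weights. Shorter arguments are available for closely related iterations [2]–[4]. They derive from cocoercivity that a gradient step is a contraction, pass this estimate through the mean, and then control the delayed errors pass by pass. We show that a more direct route exists.

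### B. Contributions

Assume cyclic activation, $L$-smooth and $\mu$-strongly convex local functions, and $0<\alpha\le2/L$. We prove the bound of [1, Th. 1] in two steps.

1) Comparing the upper and lower quadratic models of $f_j$ at two points bounds the component of a gradient step along any vector (Lemma 1). This device is known; see [5].

2) Some stored error has a component along the token's error that is at least as long as the token's error. Applying Lemma 1 in that direction compares the token with an earlier token, and induction finishes the proof (Theorem 1).

The contribution is this choice of direction and the shortening it permits. The proof treats all step sizes in $(0,2/L]$ at once and allows arbitrary initial local variables.

The statement in [1] also asserts linear convergence at $\alpha=2/L$, where its contraction factor equals one. That assertion fails for $n=1$. We prove it for $n\ge2$ (Proposition 1), by an argument on which Theorem 1 does not depend.

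### C. Organization

Section II reviews earlier proofs. Sections III and IV recall two elementary facts and the algorithm. Section V proves the theorem, and Section VI converts it into an energy bound. Section VII treats special step sizes and other walks, and Section VIII concludes.

## II. Related Work

WPG is the cyclic form of Finito/MISO [6], [7] and has the same recursion as the DIAG method [2], as noted in [8]. The analyses relevant here fall into two groups.

*Lyapunov* analyses construct a decreasing quantity. The proof in [1] combines a weighted sum of local errors with the Baillon–Haddad theorem [9] and an optimized Young inequality. Huang *et al.* [8] use an order-dependent norm for a damped variant, with $\alpha\le2/(L+\mu)$ in the strongly convex case. Latafat *et al.* [10] use the forward–backward envelope, with $\alpha<1/L$ in our scaling. The recent short analysis of Zhu *et al.* [11] uses a window of past gradients and concerns different iterations, namely SAG, SAGA, and IAG.

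*Contraction* analyses follow the tradition of asynchronous iterations [12], [13]. Mokhtari *et al.* [2] take $\alpha=2/(L+\mu)$ and bound each error by a multiple of the mean of the previous $n$ errors. Mishchenko *et al.* [3], [4, Th. 3.2] allow $\alpha\le2/(L+\mu)$ and general delays, and bound the largest error in each epoch. Their argument, specialized to WPG, is the simplest earlier one that we know and the closest to ours. Our induction shares with it the idea of tracing a stored vector back to the token that produced it.

Lemma 1 is the four-point inequality of Wachsmuth and Wachsmuth [5, eq. (2.5)], with the upper and lower curvature constants kept separate; see also Berger *et al.* [14]. In [5] it is the first step toward the Baillon–Haddad theorem. A contraction analysis written out from first principles therefore starts with such an inequality, optimizes the test vector to obtain cocoercivity, deduces contraction, and averages the norms. We insert the token's error as the test vector and omit those steps. Table I summarizes the comparison.

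**TABLE I. Ingredients of three proofs**

| | [1] | [3], [4] | This paper |
|---|---|---|---|
| Step sizes treated | $(0,2/L]$ | $(0,2/(L+\mu)]$ | $(0,2/L]$ |
| Quoted result | cocoercivity | strengthened cocoercivity | none |
| Intermediate estimates | descent per step, decay per pass | contraction of a step, delayed maximum recursion | Lemma 1 |
| Auxiliary sequence | weighted Lyapunov function | epoch maxima | none |

## III. Preliminaries

Suppose that $f:\mathbb R^p\to\mathbb R$ is differentiable and that, for some $\mu>0$ and all $u,v$,

$$\|\nabla f(u)-\nabla f(v)\|\le L\|u-v\|,\qquad \langle\nabla f(u)-\nabla f(v),u-v\rangle\ge\mu\|u-v\|^2 .$$

Then $\mu\le L$, and the usual quadratic bounds hold:

$$\frac\mu2\|h\|^2\le f(v+h)-f(v)-\langle\nabla f(v),h\rangle\le\frac L2\|h\|^2 .\tag{2}$$

Indeed, the middle term is $\int_0^1\langle\nabla f(v+\tau h)-\nabla f(v),h\rangle\,d\tau$, and the integrand lies between $\tau\mu\|h\|^2$ and $\tau L\|h\|^2$.

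We also use the parallelogram identity

$$\|d+e\|^2+\|d-e\|^2=2\|d\|^2+2\|e\|^2.\tag{3}$$

## IV. Walk Proximal Gradient

Write $T_j(x):=x-\alpha\nabla f_j(x)$. WPG starts from arbitrary $z_1^0,\dots,z_n^0\in\mathbb R^p$ and the token $x^0=\frac1n\sum_j z_j^0$. At iteration $t\ge0$, the active agent $i_t$ computes

$$z_{i_t}^{t+1}=T_{i_t}(x^t),\qquad x^{t+1}=x^t+\frac1n\big(z_{i_t}^{t+1}-z_{i_t}^t\big),\tag{4}$$

and $z_j^{t+1}=z_j^t$ for $j\ne i_t$. Thus $x^t$ is always the mean of the $z_j^t$.

Let $x^*$ solve (1) and put $z_j^*:=T_j(x^*)$. Since $\sum_j\nabla f_j(x^*)=0$, the mean of the $z_j^*$ is $x^*$. Hence

$$x^t-x^*=\frac1n\sum_{j=1}^n\big(z_j^t-z_j^*\big).\tag{5}$$

## V. Convergence Analysis

The assumptions are those of [1].

*Assumption 1:* The sequence $(i_t)_{t\ge0}$ repeats a fixed permutation of $\{1,\dots,n\}$.

*Assumption 2:* Every $f_j$ is differentiable with an $L$-Lipschitz gradient.

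*Assumption 3:* Every $f_j$ is $\mu$-strongly convex, where $\mu>0$.

In particular, $x^*$ exists and is unique, and every $f_j$ satisfies (2).

***Lemma 1 (Four-Point Inequality):*** Under Assumptions 2 and 3, let $\alpha>0$, $u,v,e\in\mathbb R^p$, and $d:=u-v$. Then, for every $j$,

$$\langle T_j(u)-T_j(v),e\rangle\le\frac{1-\alpha\mu}{4}\|d+e\|^2+\frac{\alpha L-1}{4}\|d-e\|^2.\tag{6}$$

*Proof:* Let $f=f_j$, $a=(d+e)/2$, and $b=(d-e)/2$. Then $v+a=u-b$ and $u-a=v+b$. Bounding $f$ from below and from above at each of these two points by (2) gives

$$\begin{aligned}
f(v)+\langle\nabla f(v),a\rangle+\tfrac\mu2\|a\|^2&\le f(u)-\langle\nabla f(u),b\rangle+\tfrac L2\|b\|^2,\\
f(u)-\langle\nabla f(u),a\rangle+\tfrac\mu2\|a\|^2&\le f(v)+\langle\nabla f(v),b\rangle+\tfrac L2\|b\|^2.
\end{aligned}$$

Since $a-b=e$, their sum reads $-\langle\nabla f(u)-\nabla f(v),e\rangle\le L\|b\|^2-\mu\|a\|^2$. Multiply by $\alpha$ and add $\langle d,e\rangle=\|a\|^2-\|b\|^2$. ■

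For $0<\alpha\le2/L$, define

$$\delta:=\min\{\alpha\mu,\,2-\alpha L\},\qquad q:=\frac{1-\delta}{1+\delta},\qquad R:=\max_j\|z_j^0-z_j^*\|.$$

The two numbers in the minimum are nonnegative and have sum at most $2$, so $\delta,q\in[0,1]$. We use the convention $0^0=1$. The constants in [1] are

$$\theta(\alpha):=\frac{2\alpha/L-\alpha^2}{(\alpha+1/\mu)^2},\qquad \|z^0-z^*\|^2:=\sum_{j=1}^n\|z_j^0-z_j^*\|^2.$$

***Theorem 1:*** Under Assumptions 1–3, if $0<\alpha\le2/L$, then for every $t\ge0$,

$$\|x^t-x^*\|^2\le q^{\lfloor t/n\rfloor}R^2\le\left(\frac1{1+\theta(\alpha)}\right)^{\lfloor t/n\rfloor}\|z^0-z^*\|^2.\tag{7}$$

In particular, $x^t\to x^*$ linearly if $\alpha<2/L$.

*Proof:* We prove the first inequality by strong induction on $t$. Let $e:=x^t-x^*$. By (5), the numbers $\langle z_j^t-z_j^*,e\rangle$ have mean $\|e\|^2$, so some agent $j$ satisfies

$$\|e\|^2\le\langle z_j^t-z_j^*,e\rangle.\tag{8}$$

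If $j$ has not been active before iteration $t$, then $t<n$ and $z_j^t=z_j^0$. In this case, which includes $t=0$, (8) gives $\|e\|\le R$, as required.

Otherwise $z_j^t=T_j(x^s)$ for some $s\ge0$ with $t-n\le s<t$. Let $d:=x^s-x^*$. Both coefficients in (6) are at most $(1-\delta)/4$, so (8), (6), and (3) give

$$\|e\|^2\le\frac{1-\delta}{2}\big(\|d\|^2+\|e\|^2\big).$$

Rearranging and using the induction hypothesis at $s$, we get

$$\|e\|^2\le q\|d\|^2\le q^{1+\lfloor s/n\rfloor}R^2\le q^{\lfloor t/n\rfloor}R^2 .$$

For the second inequality, note that $R^2\le\|z^0-z^*\|^2$ and

$$\theta(\alpha)=\frac{\mu}{L(1+\alpha\mu)^2}\cdot\alpha\mu\cdot(2-\alpha L)\le2\delta,$$

because the first factor is at most $1$, while of the other two, one is $\delta$ and the other is at most $2$. Hence $q\le1/(1+2\delta)\le1/(1+\theta(\alpha))$. Finally, $q<1$ when $\alpha<2/L$. ■

*Remark 1:* The outer inequality in (7) is [1, eq. (32)], where the square on the left is missing in print. The proof in [1, eqs. (33) and (34)] yields the squared form. The unsquared form is false: for $n=1$, $t=0$, and $\|x^0-x^*\|=1/2$, it reads $1/2\le1/4$.

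*Remark 2:* The factor $q$ can be replaced by $(1-\delta)^2\le q$, which is the per-epoch factor of [4] when $\alpha\le2/(L+\mu)$. For $\delta=1$ the two factors agree. For $\rho:=1-\delta>0$, apply (6) with $e/\rho$ in place of $e$. Then (8) gives $\|e\|^2/\rho\le\frac\rho2\|d\|^2+\frac1{2\rho}\|e\|^2$, that is, $\|e\|^2\le\rho^2\|d\|^2$, and the induction is unchanged.

We next choose the step size. Let $\kappa:=L/\mu$.

***Corollary 1:*** Under Assumptions 1–3, let $\alpha=2/(L+\mu)$ and $0<\epsilon<R^2$. Then $\|x^t-x^*\|^2\le\epsilon$ for all $t\ge kn$, where

$$k:=\left\lceil\frac{\kappa+3}{4}\ln\frac{R^2}{\epsilon}\right\rceil.\tag{9}$$

*Proof:* Here $\delta=2/(\kappa+1)$, so $q=1-4/(\kappa+3)\le\exp(-4/(\kappa+3))$. Apply (7). ■

## VI. Energy Consumption Analysis

As in [1], charge $E_1$ for a gradient evaluation and $E_2$ for a transmission over one edge. Let the token repeat a closed walk of $\ell$ edges that covers all agents, and activate each agent only at its first visit in each round. Assumption 1 then holds. In the setting of Corollary 1, squared error $\epsilon$ is reached with energy at most

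$$k\,(nE_1+\ell E_2).$$

A Hamiltonian cycle has $\ell=n$, and a depth-first tour of a spanning tree has $\ell=2(n-1)$. For constant $E_1$ and $E_2$, either choice costs $O(n\kappa\ln(1/\epsilon))$ as $\epsilon\to0$. The estimate in [1] is quadratic in $\kappa$. The linear dependence was already known for this recursion from [2].

## VII. Discussion

### A. One Pass for Average Consensus

For $f_j(x)=\frac12\|x-y_j\|^2$ and $\alpha=1$, we have $\mu=L=1$ and $q=0$. Under Assumption 1, Theorem 1 then gives $x^t=x^*$ for all $t\ge n$. This finite convergence of the token is proved separately in [1, Prop. 1].

### B. The Step Size $2/L$

At $\alpha=2/L$ we have $q=1$ and $\theta(\alpha)=0$, so (7) shows only boundedness. For $n=1$ nothing more is true, since $f_1(x)=L\|x\|^2/2$ gives $x^{t+1}=-x^t$. The same example shows that $T_j$ need not be a strict contraction at this step size.

Inequality (6) still contains the useful term $-\frac{\alpha\mu}4\|d+e\|^2$. It forces a decrease unless the new error is nearly opposite to each recent error, and three nonzero vectors cannot be pairwise opposite. We have not found the resulting statement in earlier work.

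***Proposition 1:*** Under Assumptions 1–3, if $n\ge2$ and $0<\alpha\le2/L$, then for every $t\ge0$,

$$\|x^t-x^*\|^2\le\left(1+\frac{\alpha\mu}{6}\right)^{-\lfloor t/(2n)\rfloor}R^2.\tag{10}$$

*Proof:* Write $e_t:=x^t-x^*$. For $t\ge n$, let

$$W_t:=\{t-n,\dots,t-1\},\qquad G_t:=\frac1n\sum_{s\in W_t}\|e_s+e_t\|^2.$$

Each agent is active exactly once during $W_t$, so (5) reads $e_t=\frac1n\sum_{s\in W_t}\big(T_{i_s}(x^s)-T_{i_s}(x^*)\big)$. Take the inner product with $e_t$ and use (6), $\alpha L-1\le1$, and (3). After rearrangement,

$$\|e_t\|^2\le\frac1n\sum_{s\in W_t}\|e_s\|^2-\frac{\alpha\mu}2G_t.\tag{11}$$

Now let $t\ge2n$ and $M:=\max_{t-2n\le r<t}\|e_r\|^2$. For $s\in W_t$, (11) gives $\|e_s\|^2\le M-\frac{\alpha\mu}2G_s$. Substituting this into (11) yields

$$\|e_t\|^2\le M-\frac{\alpha\mu}2H,\qquad H:=G_t+\frac1n\sum_{s\in W_t}G_s.\tag{12}$$

For $r<s$ in $W_t$, we have $2e_t=(e_r+e_t)+(e_s+e_t)-(e_r+e_s)$. By the Cauchy–Schwarz inequality,

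$$\frac43\|e_t\|^2\le\|e_r+e_t\|^2+\|e_s+e_t\|^2+\|e_r+e_s\|^2.$$

Sum over the $n(n-1)/2$ pairs. Since $r\in W_s$ for each pair,

$$\frac{2n(n-1)}3\|e_t\|^2\le n(n-1)G_t+n\sum_{s\in W_t}G_s\le n^2H.$$

As $n\ge2$, this gives $H\ge\|e_t\|^2/3$, and (12) implies $(1+\alpha\mu/6)\|e_t\|^2\le M$. Theorem 1 gives (10) for $t<2n$, and strong induction gives it for all $t$. ■

### C. Extension to Other Walks

The proof of Theorem 1 uses Assumption 1 only to bound the age of a stored vector. Suppose instead that every agent is active at least once in any $B$ consecutive iterations. Under Assumptions 2 and 3 and for $0<\alpha\le2/L$, the same proof gives (7) with $\lfloor t/B\rfloor$ in place of $\lfloor t/n\rfloor$. This covers changing routes and walks that activate an agent at every visit. For $\alpha\le2/(L+\mu)$, such tolerance to irregular activation is known from [3], [4].

## VIII. Conclusion

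For smooth, strongly convex local functions, cyclic activation, and $0<\alpha\le2/L$, the convergence bound of WPG follows from one four-point inequality, tested against the token's own error, and one induction. With at least two agents, the same inequality also gives linear convergence at $\alpha=2/L$.
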